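# Critical tilt of the free energy landscape of Dense Associative Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Log-Sum-Exponential (LSE) term tilts the landscape of an associative memory towards the best matching pattern. We find how strong the tilt must be to remove the spurious states, for $P$ unbiased binary patterns with $N\to\infty$ at fixed $P$. For every even cost function $F$ with $F'(x)/x$ positive and nondecreasing on $(0,1]$, the critical strength is $F'(1)$, or $F'(1/2)$ if the LSE term is symmetrized. From this strength on, no mixture is a local minimum at any temperature. For $F=|x|^k/k$ with any integer $k\ge2$, every weaker positive tilt leaves $2^{\Theta(P^2)}$ local minima at zero temperature. The binary LSE model of Sumedha and Singh lies exactly at the threshold. It has $P$ minima, and any fixed reduction of its LSE coefficient produces at least $2^{P^2/8-O(P\log P)}$ at zero temperature.

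---

Hopfield networks and Dense Associative Memories (DenseAMs) store patterns as minima of an energy [1,2]. The same energy has unintended minima, which mix several patterns and can trap the retrieval dynamics. Amit, Gutfreund and Sompolinsky identified the symmetric mixtures and some asymmetric ones [3]. Exponentially many spurious states were exhibited in [4,5], and Gayrard constructed hierarchical mixtures for general cost functions [6].

Sumedha and Singh [7] recently derived the free energy landscape for an arbitrary cost function and finitely many patterns. For binary neurons they combine the Hopfield energy with the LSE energy of [8], and they attribute the good retrieval of this model to a tilting of the landscape. They give the LSE term unit weight. This leaves open whether a smaller weight would do, and how much tilt other cost functions need.

We answer both questions. A single inequality gives the exact critical tilt for a broad class of cost functions. A construction then shows that, for polynomial interactions of every order, the spurious states do not thin out gradually: the logarithm of their number has the largest possible order, $P^2$, at every positive tilt below the threshold. The results of [3–6] concern untilted energies. The difficulty here is that the states must be matched to an arbitrary prescribed real tilt.

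Let $m^\mu=N^{-1}\sum_i\xi_i^\mu s_i$ be the overlaps with $P\ge3$ independent uniform binary patterns, and let

$$H=-N\sum_\mu F(m^\mu)-\frac h\lambda\ln\sum_\mu e^{\lambda Nm^\mu},\qquad h,\lambda>0 .$$

We assume that $F$ is even and $C^1$, and that $\psi=F'$ has $\psi(x)/x$ positive and nondecreasing on $(0,1]$. As $N\to\infty$, $-H/N$ tends to

$$f(\mathbf m)=\sum_\mu F(m^\mu)+h\max_\mu m^\mu .$$

We call this the *one-sided* tilt. Replacing the exponential by $\cosh$ gives the *two-sided* tilt $h\max_\mu|m^\mu|$. The *memories* are the unit vectors $\mathbf e_\mu$, together with $-\mathbf e_\mu$ in the two-sided case. The model of [7] is one-sided, with $F=x^2/2$ and $h=1$.

Write $\mathbb E$ for the average over independent uniform signs $x_\mu$. Up to a constant, the landscape given by the large deviation principle of [7] is $I_0/\beta-f$, where

$$I_0(\mathbf m)=\sup_{\mathbf w}\,[\mathbf w\cdot\mathbf m-\mathbb E\ln\cosh(\mathbf w\cdot x)] .$$

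Its domain is the polytope $\mathcal Z=\{\mathbb E[x\,s(x)]:|s|\le1\}$. At $\beta=\infty$ the landscape is $-f$ on $\mathcal Z$. A *valley* is a local minimum of the landscape.

**Theorem 1.** *Let $h_c=\psi(1)$ for the one-sided tilt and $h_c=\psi(1/2)$ for the two-sided tilt. If $h\ge h_c$, then for every $0<\beta\le\infty$ each valley is a positive multiple of a memory, and at $\beta=\infty$ the valleys are exactly the memories. If $0<h<h_c$, there are other valleys at $\beta=\infty$.*

**Theorem 2.** *Let $F=|x|^k/k$ with an integer $k\ge2$, take either tilt, and fix $0<h<h_c$. There is $c_*>0$ such that, for all large $P$, the number of valleys at $\beta=\infty$ lies between $2^{c_*P^2}$ and $2^{P^2}$. For $k=2$ it is at least $2^{P^2/8-O(P\log P)}$.*

| Tilt | $h_c$ | $0<h<h_c$ | $h\ge h_c$ |
|---|---|---|---|
| one-sided | $1$ | $2^{\Theta(P^2)}$ | $P$ |
| two-sided | $2^{1-k}$ | $2^{\Theta(P^2)}$ | $2P$ |

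**Table I.** Number of zero-temperature valleys for $F=|x|^k/k$.

***Critical tilt for a general cost function:*** Call $\nu$ a *leader* of $\mathbf m$ if it attains the maximum in $f$. In the two-sided case we may assume $m^\nu\ge0$. Put $w_\mu=\psi(m^\mu)+h\delta_{\mu\nu}$. Since $F$ is strictly convex,

$$f(\mathbf m')>f(\mathbf m)+\mathbf w\cdot(\mathbf m'-\mathbf m)\qquad(\mathbf m'\ne\mathbf m).$$

A valley $\mathbf m$ is therefore a strict local minimum of the convex function $I_0(\mathbf m')/\beta-\mathbf w\cdot\mathbf m'$, and hence its unique minimum on $\mathcal Z$. This gives

$$\mathbf m=\mathbb E[x\,g(\mathbf w\cdot x)],\tag{1}$$

with $g(y)=\tanh\beta y$, or $g=\operatorname{sgn}$ at $\beta=\infty$. At $\beta=\infty$ uniqueness also excludes *ties*, that is, points with $\mathbf w\cdot x=0$.

Conversely, suppose that (1) holds at $\beta=\infty$ without ties for every leader. For each leader, $\mathbf w\cdot(\mathbf m'-\mathbf m)\le-\mathrm{const}\,|\mathbf m'-\mathbf m|$ on the polytope. Hence $\mathbf m$ is a strict valley.

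Now let $h\ge h_c$, let $\mathbf m$ be a valley, and put $v=m^\nu$ and $S=\sum_{\mu\ne\nu}w_\mu x_\mu$. Since $g$ is odd, (1) reads

$$v=\mathbb E\,g(w_\nu+S),\qquad m^\mu=\mathbb E[x_\mu\,g(w_\nu+S)]\quad(\mu\neq\nu).\tag{2}$$

For either tilt $w_\nu\ge0$. Hence $v\ge0$, and so $w_\nu\ge h$.

Suppose that $\rho=\max_{\mu\ne\nu}|m^\mu|>0$. We use the zero-bias transform of Goldstein and Reinert [9]. Put $\sigma^2=\mathbb ES^2$, pick $\mu\neq\nu$ with probability $w_\mu^2/\sigma^2$, and replace $x_\mu$ in $S$ by a uniform variable $V\in[-1,1]$. Call the result $S^*$. The coupling $x_\mu=\operatorname{sgn}V$ gives $|S-S^*|\le\psi(\rho)$.

The Lipschitz function $\gamma(u)=\mathbb E\,g(u+S^*)$ vanishes at $0$. Almost everywhere,

$$\sigma^2\gamma'(u)=\mathbb E[S\,g(u+S)]=\tfrac12\mathbb E\big[|S|\,\{g(u+|S|)-g(u-|S|)\}\big].$$

The right side is nonincreasing in $u\ge0$. So for $0\le u\le w_\nu$, Eq. (2) gives

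$$\gamma'(u)\ge\frac{\sum_{\mu\ne\nu}w_\mu m^\mu}{\sum_{\mu\ne\nu}w_\mu^2}\ge\frac{\rho}{\psi(\rho)} .$$

Monotonicity of $g$ gives $v\ge\gamma(w_\nu-\psi(\rho))$. Therefore

$$h+\psi(v)=w_\nu\le(v+\rho)\,\frac{\psi(\rho)}{\rho},\tag{3}$$

an inequality that is trivial when $w_\nu<\psi(\rho)$.

We also have $v+\rho\le\mathbb E|x_\nu\pm x_\mu|=1$, strictly for finite $\beta$. At $\beta=\infty$, (3) is itself strict, because (2) survives a small increase of $w_\nu$. For the one-sided tilt, (3) now yields $h<\psi(1)$. For the two-sided tilt $v\ge\rho$, so $v\psi(\rho)/\rho\le\psi(v)$ and $\rho\le1/2$, and (3) yields $h<\psi(1/2)$. Both conclusions contradict $h\ge h_c$.

Thus $\rho=0$ and $v=g(w_\nu)>0$. At $\beta=\infty$ this makes $\mathbf m$ a memory, and the memories satisfy the converse criterion. For $h<h_c$ the criterion is also met by $-\mathbf e_1$ in the one-sided case, and by $(\frac12,\frac12,\frac12,0,\dots,0)$ in the two-sided case. This proves Theorem 1. ∎

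For $k=2$ the equation $v=\tanh\beta(v+h)$ has one positive root. A global minimum exists, so by symmetry the model of [7] has exactly $P$ valleys at every temperature.

***Construction of valleys below the threshold:*** From now on $\beta=\infty$ and $\psi(x)=x^{k-1}$ for $x\ge0$. Constants may depend on $k$ and $h$. By (1), each coordinate of a valley is an average of $2^{P-1}$ signs. There are thus at most $(2^{P-1}+1)^P\le2^{P^2}$ valleys, which is Chow's counting argument [10].

For a function $\phi$ from a cube to $\{\pm1\}$ and a real threshold $\tau$, write

$$v=\mathbb E\phi,\qquad\hat\phi_i=\mathbb E[x_i\phi],\qquad L(x)=\sum_i\psi(\hat\phi_i)x_i-\tau .$$

Call $(\phi,\tau)$ *good* if all $\hat\phi_i\ge0$ and, at every point,

$$\phi L>0,\qquad-2\psi(\min\{1,1-v\})<L<2\psi(\min\{1,1+v\}).\tag{4}$$

For $k=2$ and $\tau=0$, functions with $\phi L>0$ were studied in [11].

We extend $\phi$ by new variables $z,z'$ in three ways, labelled by a digit $e$. The digit $0$ is the two-pattern step in the hierarchical mixtures of [6].

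- For $e=\pm1$, set $\phi'=e$ if $z=e$, and $\phi'=\phi$ otherwise. Take $L'=\psi(\frac12)[\psi(1-ev)(z+e)+L]$.
- For $e=0$, set $\phi'=z$ if $z=z'$, and $\phi'=\phi$ otherwise. Take $L'=\psi(\frac12)[z+z'+L]$.

The new mean is $(v+e)/2$. The old overlaps are halved, and the new ones equal $(1-ev)/2$. So $L'$ has the required form.

Each operation preserves goodness. The sign condition follows from the bounds in (4), and the new bounds follow from superadditivity of $\psi$. For $e=-1$,

$$L'<2\psi(\tfrac{1+v}2),\qquad-L'<2\psi(\tfrac{1+v}2)+2\psi(\tfrac{1-v}2)\le2 .$$

For $e=0$,

$$L'<2\psi(\tfrac12)+2\psi(\tfrac12\min\{1,1+v\})\le2\psi(\min\{1,1+\tfrac v2\}).$$

The remaining bounds are symmetric.

Apply a word $\omega=e_1\cdots e_t$, last digit first, to a good nonconstant *core* $(\phi,\tau)$. Put $v_t=v$ and $v_{j-1}=(v_j+e_j)/2$, and define

$$K_\omega(v)=\psi(v_0)-\sum_{j=1}^te_j\,\psi\big(2^{-j}(1-e_jv_j)\big).$$

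The resulting function $\phi_0$ has threshold $-h-\psi(v_0)$ precisely when

$$h+K_\omega(v)+2^{-t(k-1)}\tau=0.\tag{5}$$

In that case $\mathbf m=(v_0,-\hat\phi_0,0,\dots,0)$ solves (1) without ties, with $\nu=1$.

We begin every word with $+$ in the one-sided case, so that $v_0>0$. We begin it with $++$ in the two-sided case, so that $v_0>\frac12>1-v_0\ge\max_i(\hat\phi_0)_i$. The first pattern is then the only leader, and $\mathbf m$ is a valley. For a fixed word, distinct cores give distinct valleys.

The functions $K_+$ and $K_{++}$ increase on $[-1,1]$, from $-1$ and $-\psi(\frac12)$ respectively, to $1$. Thus $-h$ lies strictly inside their range exactly when $h<h_c$.

The multiplicity comes from the following family. Combining binary weights with free integer weights is a classical way to produce threshold functions [12]. Here two copies of the binary weights make the overlaps exactly proportional to the weights.

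**Lemma 1.** *Fix a compact interval $I\subset(-\frac34,-\frac12)$. Let $n,s$ be large, with $Q=2^n\ge s^2$. For every $v\in I\cap\frac1{2Q^2}\mathbb Z$ there are at least $\lfloor Q/s^2\rfloor^{s-5}$ functions $\chi$ of $2n+s$ variables with mean $v$ such that*

$$\hat\chi_i\ge0,\qquad\sum_i\hat\chi_i\le\frac32-\frac3{2Q},\qquad\chi(x)\Big(\hat\chi\cdot x-\frac12\Big)\ge\frac1{2Q}.$$

*Two fixed variables have $\hat\chi_i=\frac14$ in all of them.*

*Proof.* Let $U,U'$ be independent sums of signs with weights $1,2,\dots,2^{n-1}$. Each is uniform on the odd integers in $(-Q,Q)$. Let $Y=\sum_{i\le s}\kappa_iy_i$, where the $\kappa_i$ are nonnegative integers with odd sum less than $Q$. Put

$$\chi=\operatorname{sgn}(U+U'+Y-Q).$$

The argument is odd, so there are no ties. Averaging over $U'$ gives

$$\mathbb E[\chi\mid U,Y]=-1+\frac{U+Y+|U+Y|}{2Q}.$$

The absolute value is invariant under reversal of all signs. Hence every variable of $U$ or $Y$ has overlap equal to its weight divided by $2Q$. By symmetry the same holds for $U'$. This gives the three inequalities and the two overlaps $\frac14$. Averaging over $U$ and $Y$ gives

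$$\mathbb E\chi=-1+\frac{\mathbb E(Q+Y)^2-1}{4Q^2}=-\frac34+\frac{W-1}{4Q^2},\qquad W=\sum_i\kappa_i^2 .$$

The prescribed mean fixes an odd $W\in[\eta Q^2,(1-\eta)Q^2]$, where $\eta>0$ depends only on $I$. Choose $s-5$ weights freely in $[1,Q/s^2]$. Take the next weight to be the integer part of the square root of what remains of $W$. Write the final remainder, which is at most $2Q$, as a sum of four squares. Then $\sum\kappa_i\equiv W$ is odd, and

$$\sum_i\kappa_i\le Q/s+\sqrt{1-\eta}\,Q+4\sqrt{2Q}<Q.\qquad∎$$

***LSE model with a Hopfield term:*** Let $k=2$. Induction on the word shows that $h+K_\omega(v)=2^{-t}(Gv-\theta)$. The state $(\theta,G)$ starts at $(-h,1)$, and appending a digit $e$ acts by

$$(\theta,G)\mapsto\big(2\theta-e(G-1),\;G+|e|\big).$$

For $u=\theta/G$ this reads

$$u\mapsto2u-e+\frac{2|e|(e-u)}{G+1}.\tag{6}$$

The initial digits lead to $(-2h,2)$ or $(-4h-1,3)$. In both cases $|\theta|<G$, because $h<h_c$.

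Modulo 1, Eq. (6) is nearly the doubling map, some of whose orbits avoid a given interval forever. The small last term lets us steer every orbit.

**Lemma 2.** *From any state with $|\theta|<G$, and for any open interval $J\subset(-\frac12,\frac12)$, one can reach states with $u\in J$ and $G$ arbitrarily large.*

*Proof.* Shrink $J$ so that its closure lies in $(-\frac12,\frac12)$. Fix a large $D$ and put $q=D!$. We consider sequences of states indexed by $\ell\to\infty$ with $G/2^\ell\to q$, and pass to subsequences freely.

First choose $e=+$ when $\theta\ge0$ and $e=-$ otherwise. Such a step with $e=+$ doubles $G-\theta$ and leaves $G+\theta\ge2$, and symmetrically for $e=-$. Hence $G-|\theta|$ stays bounded away from zero, and $\theta$ changes sign within every $O(\log G)$ steps. Just before a change, $|u|\le\frac12$. Since $G$ grows by one per step, we get a reachable sequence with $G/2^\ell\to q$ and $u\to u_*\in(-1,1)$.

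We next find a sequence $(\theta,G)$ with $G/2^\ell\to q$ and $\theta/G\to y\in[-\frac23,\frac23]$, together with a fixed finite set of integer pairs $(n,j)$, such that:

- all the states $(\theta+n,G+j)$ are reachable;
- the numbers $(n-jy)/q$ meet every arc of length $|J|/2$ modulo 1.

Suppose that $u_*$ is not a dyadic rational. Its expansion $\sum e_i2^{-i}$ with $e_i=\pm1$ contains infinitely many blocks $+-$. Apply an initial segment that contains $R$ of them and leaves a remainder $y$ with $\frac13\le|y|\le\frac23$. This is possible because a non-dyadic doubling orbit visits $[\frac13,\frac23]$ infinitely often.

Replacing the $i$th block by $0+$ preserves its value $2e+e'=1$. It changes the final state by $(n_i,-1)$, with $n_i$ an integer independent of $\ell$, and these changes add. We thus obtain all subset sums of $\delta_i=(n_i+y)/q$.

For $1\le d\le D$, $d$ divides $q$, so $d\delta_i$ is at distance at least $1/(3q)$ from $\mathbb Z$. The $d$th Fourier coefficient of a random subset sum therefore has modulus at most $\cos^R(\pi/3q)$. The Erdős–Turán inequality [13] bounds the discrepancy by an absolute constant times $1/D+\sum_{d\le D}|d\text{th coefficient}|/d$. Taking $D$ and then $R$ large gives the claim.

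If $u_*$ is dyadic, a fixed word brings the limit to $0$, and by symmetry we may assume $\theta\ge0$. The word $0^{t-j}{+}(-)^{j-1}$ leads to

$$(2^t\theta-G+2^j-j,\;G+j).$$

If $\theta=0$, take $t=j=\ell$. The new limit $1/q-1$ is not dyadic, and the previous case applies. If $\theta>0$, choose $t\to\infty$ with $2^t\theta/G\to1+y\in[\frac12,1]$. The available numbers are then $(2^j-j(1+y))/q$.

Write $q=2^aq'$ with $q'$ odd, and let $d\le q'$ be the order of 2 modulo $q'$. Along $j=a,a+d,\dots$ these numbers form, modulo 1, an arithmetic progression with step size $d(1+y)/q\in(0,2^{-a}]$. For large $D$ this gives the claim.

Finally, run $\ell$ further steps. From $(\theta,G)$, always take $e$ to be an integer nearest to $2u$. From each $(\theta+n,G+j)$, copy these digits for the first $\ell/2$ steps, and then use the nearest-integer rule on its own orbit. During the copying, the orbits differ by $O(2^{i-\ell})$ at step $i$. So all of them end with $|u|\le\frac12+o(1)$. By (6),

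$$u_\ell\equiv2^\ell u_0+\sum_{i<\ell}2^{\ell-i}\,\frac{|e_{i+1}|(e_{i+1}-u_i)}{G_i+1}\pmod1 .$$

The $i$th term is $O(2^{-i})$, and during the copying it differs between orbits by $O(2^{-\ell})$. The final values therefore differ from that of $(\theta,G)$ by $(n-jy)/q+o(1)$ modulo 1. One of them lies in $J$. ∎

Apply Lemma 2 with $J=(0.29,0.31)$, and append $0{+}{+}$, which sends $u$ to $8u-3+O(1/G)$. We obtain a word, depending only on $h$, for which

$$v_*=\frac{\theta-1/2}{G}\in\Big(-\frac34,-\frac12\Big).$$

Take any $\chi$ from Lemma 1 with $|v-v_*|\le Q^{-2}$, and put $\tau=\theta-Gv$, so that (5) holds. For large $Q$ we have $|\tau-\frac12|<1/(2Q)$. Hence $\chi L>0$ and $-2<L<1$.

This pair need not be good, but the last two digits make it so. After one $+$, the mean is $v'=(1+v)/2\in(\frac18,\frac14)$, the sign condition holds, and $-1<L'<\frac32-v<2(1+v')$. After the second, the mean is in $(\frac9{16},\frac58)$, the sign condition holds, and $-\frac12<L''<2$. This implies (4).

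Every such $\chi$ therefore gives a valley. Taking $n=\lfloor P/4\rfloor$ and $s=P/2-O(1)$ gives $2^{P^2/8-O(P\log P)}$ valleys. This proves Theorem 2 for $k=2$. ∎

***DenseAM with polynomial interaction:*** For $k\ge3$ the weights are no longer proportional to the overlaps. We restore proportionality by working with small differences between many nearly equal overlaps.

For even $r$, let $\Sigma$ be the set of zero-sum vectors in $\{\pm1\}^r$, with the uniform measure. For $A\subset\Sigma$ put

$$a=\Pr(A),\qquad\epsilon_i=\mathbb E_\Sigma[1_Ax_i],\qquad w_i=\frac{(1+2\epsilon_i)^{k-1}}{2(k-1)} .$$

**Lemma 3.** *Let $r\to\infty$. Let $\Xi$ be a $C^1$ function on $[0,1]$ with $\Xi'=(1+o(1))\Gamma$ uniformly, where $r^3\le\Gamma\le r^{O(1)}$, and with a zero $a_0\asymp r^{-3/4}$. Then there are $2^{\Omega(r^2)}$ nonempty proper subsets $A\subset\Sigma$ such that $\sum_i|\epsilon_i|=o(1)$, and $w\cdot x+\Xi(a)$ is positive on $A$ and negative on $\Sigma\setminus A$.*

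We first deduce Theorem 2, and then prove the lemma.

*Choice of the word.* We have

$$2^tK_\omega'(v)=\psi'(v_0)+\sum_j|e_j|\,\psi'\big(2^{-j}(1-e_jv_j)\big).$$

This is bounded above because $k\ge3$. It is bounded below because the term $j=1$ is $\psi'(1-v_0)$. It varies by $O(t2^{-t})$ over $v\in[-1,1]$.

Let $u\in(-1,1)$ solve $K_\omega(u)=-h$. If $u\ge0$, append $+$; the case $u<0$ is symmetric. Since

$$K_{\omega+}(v)=K_\omega\big(\tfrac{v+1}2\big)-\psi\big(2^{-t-1}(1-v)\big),$$

there is a new solution $u'\in(-1,1)$, and

$$u'-(2u-1)\asymp2^{-t(k-2)}(1-u')^{k-1}.$$

While the sign is unchanged, $1-|u|$ grows by a factor $2-o(1)$ per step. Just after a sign change it is at least a constant times $2^{-tk}$. So sign changes recur, and a change at time $t$ is followed by another within $O(t)$ steps.

Just before a change, $|u|\le\frac12$. If $|u|<0.09$ there, then $0.45<|u|<0.55$ one step earlier. For every large $P$ we can therefore fix a word with

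$$10\log_2P\le t=O(\log P),\qquad0.09\le|u|\le0.55 .$$

*Choice of the core.* Take two blocks of variables, of even sizes $r_0$ and $r$, with sums $S_0$ and $S$, and take an even integer $c_0$. Define $\phi$ to be:

- $\operatorname{sgn}(S_0-c_0)$, if $S_0\ne c_0$;
- $\operatorname{sgn}S$, if $S_0=c_0$ and $S\neq0$;
- $2\cdot1_A-1$ otherwise.

Put $\bar v=\mathbb E\operatorname{sgn}(S_0-c_0)$, $p_0=\Pr(S_0=c_0)$, $\alpha=\Pr(S=0)$ and $M=p_0\alpha$. Then $v=\bar v+M(2a-1)$. The overlaps in the two blocks are, respectively,

$$M_0=p_0+M(2a-1)c_0/r_0,\qquad M(1+2\epsilon_i).$$

Let $\Phi$ be the standard normal distribution function, and define $z$ by $1-2\Phi(z)=u$. Then $0.11<|z|<0.76$. Take $c_0=z\sqrt{P/3}+O(1)$.

As $r_0$ runs through the even numbers in $[P/4,P/2]$, the central limit theorem shows that $\bar v$ crosses a neighbourhood of $u$ of fixed size. Its steps equal $\frac14[\Pr(S_0=c_0-2)-\Pr(S_0=c_0+2)]=O(1/P)$. So we can arrange $\bar v-u\in[C/P,2C/P]$, with $C$ a large constant.

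Now $p_0\asymp P^{-1/2}$, while $\alpha\sim\sqrt{2/\pi r}$ changes by a factor $1-O(1/r)$ when $r$ increases by 2. We can thus choose $r\asymp P$, with $r\le P/4$, so that $v=u$ at some $a\in[r^{-3/4},2r^{-3/4}]$. The number of patterns used is $1+t+r_0+r\le P$.

Define $\tau$ by (5), and put $\zeta=2(k-1)\psi(M)$. Then

$$L=\psi(M_0)(S_0-c_0)+\zeta\,[w\cdot x+\Xi(a)],$$

$$\Xi(a)=\zeta^{-1}2^{t(k-1)}[h+K_\omega(v)]+\zeta^{-1}c_0\psi(M_0).$$

The first term of $\Xi$ vanishes when $v=u$. Its derivative is $(1+o(1))\Gamma$, with $\Gamma\asymp(2^tP)^{k-2}$. The second term and its derivative are $O(P^{k/2})=O(\Gamma P^{-9})$. Hence Lemma 3 applies.

Each set that it provides makes the core good. On $\Sigma$ we have $w\cdot x=o(1)$, so $\Xi(a)=o(1)$. The second term of $L$ is therefore $\psi(M)(S+o(1))$. It has the sign of $\phi$ whenever $S_0=c_0$. Its size is at most $(r+1)\alpha^2\psi(p_0)<\psi(p_0)$, so the first term decides the sign when $S_0\ne c_0$.

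Finally, $|L|\le r_0p_0^{k-1}+o(1)$. This is $o(1)$ for $k\ge4$, and $4\Phi'(z)^2+o(1)$ for $k=3$. The ratio $\Phi'(z)/\Phi(-|z|)$ increases with $|z|$ and is below $1.34<\sqrt2$ at $|z|=0.76$. Since $1-|v|=2\Phi(-|z|)+o(1)$, we get $|L|<2\psi(1-|v|)$, which implies (4). This gives $2^{\Omega(P^2)}$ valleys.

*Proof of Lemma 3.* We define $A$ by a sequence of rounds, each of which decides membership or passes to the next. The settings of the rounds tune the threshold, and Lemma 1 decides at the end. All estimates are uniform in the round and in the settings.

*(i) The set.* Split the variables into two pools of even sizes $n_1<n_2$, with $(n_2-n_1)/r=2^{-14}+o(1)$. Let $S_1$ be the sum over the first pool. Let $c\asymp\sqrt{r\log r}$ be even, and put $b=2c/r$. The exact values of $c$ and $n_1$ are fixed in (iii).

There are $T=\lfloor2^{-23}r\rfloor$ rounds. Each reserves its own variables:

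- ten *guards* from pool 2, five required to be $+1$ and five to be $-1$;
- for each $l\le15$, one pair from each pool;
- one *stock pair* from pool 2.

The *setting* of a round selects, for each $l\le15$, one of the two pairs $(x,x')$ and a sign, and defines $y_l=\pm(x+x')/2$. The stock pair defines $y_{16}=(x+x')/2$. A round thus uses 42 variables.

The round *passes* if the guards are correct and all $y_l=0$. It *accepts* if the guards are correct and the first nonzero $y_l$ is $+1$. Define

$$B_1=\{S_1=c\},\qquad B_{j+1}=B_j\cap\{\text{round }j\text{ passes}\},$$

$$A=\{S_1>c\}\cup A_1,\qquad A_j=(B_j\cap\{\text{round }j\text{ accepts}\})\cup(B_{j+1}\setminus A_{j+1}).$$

Given $B_{T+1}$, the differences $d=(x-x')/2$ of the stock pairs are exactly independent uniform signs. From the rounds after $T/2$, take ten differences $d_1,\dots,d_{10}$. Take $2n+s$ more as the variables of a function $\chi$ from Lemma 1, with $n=\lfloor T/8\rfloor$, $s=\lfloor T/5\rfloor$ and mean $v_\chi$ near $-\frac58$. Put

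$$A_{T+1}=B_{T+1}\cap\{d_1=\dots=d_{10}=1,\ \chi=-1\}.$$

Passing a round preserves both pool sums. Given $B_j$, the variables not yet used are therefore uniform in their pools, with sums $c$ and $-c$. Their means are $\bar b(1+\eta)$ and $-\bar b(1-\eta)$, where

$$b\le\bar b\le1.01\,b,\qquad0.9\cdot2^{-14}\le\eta\le1.1\cdot2^{-14}.$$

A configuration of the round has conditional probability $2^{-42}\big(1+\sum_ix_i\,\mathbb E[x_i\mid B_j]+O(b^2)\big)$. With $p_j=\Pr(B_j)$ and $a_j=\Pr(A_j\mid B_j)$, this gives

$$p_{j+1}=2^{-26}(1+O(b^2))\,p_j,$$

$$a_j=2^{-10}\big(\tfrac12+2^{-17}+Z_j\big)-2^{-26}a_{j+1}+O(b^2),\qquad Z_j=\sum_{l\le16}2^{-l}\,\mathbb E[y_l\mid B_j].\tag{7}$$

*(ii) Separation.* Fix unreserved variables $1^*$ and $2^*$ in the two pools, and let $i^*$ be the one in the pool of $i$. Unused variables have $\epsilon_i=\epsilon_{i^*}$. If $i$ is used in round $j$, exchanging $x_i$ and $x_{i^*}$ preserves $B_j$ and $A\setminus B_j$. Hence

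$$\epsilon_i-\epsilon_{i^*}=(-1)^{j-1}p_j\big(\mathbb E[1_{A_j}x_i\mid B_j]+o(1)\big).\tag{8}$$

Here we used that $x_{i^*}$ has conditional mean $O(b)$, given $B_1$ and the variables used up to the deciding round.

Similarly, exchanging $1^*$ and $2^*$ gives

$$\epsilon_{1^*}-\epsilon_{2^*}=2\Pr(S_1=c,\,x_{1^*}=-1,\,x_{2^*}=1)+o(p_1)=(\tfrac12+o(1))p_1 .$$

Step (iii) ensures $a\asymp r^{-3/4}$. Differences of the $w_i$ then equal the corresponding differences of the $\epsilon_i$, up to a factor $1+o(1)$. By (8) and Hölder's inequality,

$$\sum_i|\epsilon_i|\le2|\mathbb E[1_AS_1]|+O(p_1)=O(a^{3/4}r^{1/2}+p_1)=o(1).$$

Define a reference vector $x^\circ$, independent of the settings. It equals $c$ at $1^*$, $-c$ at $2^*$, and the required value at each guard. It equals $(1,-1)$ on the pairs of $d_1,\dots,d_{10}$ and on the two fixed pairs with $\hat\chi_i=\frac14$. It vanishes elsewhere. On $\Sigma$,

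$$w\cdot(x-x^\circ)=(\tfrac12+o(1))p_1(S_1-c)+2^{-10}\sum_{j=1}^{T+1}(-1)^{j-1}p_j\Lambda_j.\tag{9}$$

Here $\Lambda_j$ collects the guards and pair sums of round $j$, and $\Lambda_{T+1}$ collects the pair differences.

For $j\le T$ we have $\mathbb E[1_{A_j}y_l\mid B_j]=2^{-11-l}+o(1)$. So (8) gives

$$\Lambda_j=\sum_{l\le16}(2^{-l}+o(1))\,y_l-\sum_{\text{wrong guards}}(2^{11}a_j+o(1)),$$

where $1\le2^{11}a_j\le1.01$ by (7). Thus $\Lambda_j=0$ if the round passes. Otherwise $|\Lambda_j|\ge2^{-17}$, and $\Lambda_j$ is positive exactly when the round accepts.

A pair $(i,i')$ has $\epsilon_i-\epsilon_{i'}=2(-1)^Tp_{T+1}\mathbb E[1_{A_{T+1}}d\mid B_{T+1}]$. This vanishes unless the pair enters $A_{T+1}$. In that case $\epsilon_i$ and $\epsilon_{i'}$ are within $O(2^{-12T})$ of $\epsilon_{2^*}$, by (8). The mean value theorem then gives

$$\Lambda_{T+1}=(1+2\epsilon_{2^*})^{k-2}\Big[(1-v_\chi)\sum_{i\le10}(d_i-1)-\big(\hat\chi\cdot d-\tfrac12\big)+O(2^{-12T})\Big].$$

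If some $d_i=-1$ with $i\le10$, the bracket is below $-1+o(1)$. Otherwise it has the sign of $-\chi$ and size at least $(1-o(1))/(2Q)$.

All $|\Lambda_j|\le40$, and $p_{j+1}\sim2^{-26}p_j$. So the first nonzero term of (9) dominates the rest. Hence $w\cdot(x-x^\circ)$ is positive on $A$ and negative on $\Sigma\setminus A$, with size at least $2^{-12}p_{T+1}/Q$. It remains to make

$$\Theta=\Xi(a)+w\cdot x^\circ$$

smaller than this margin.

*(iii) Tuning.* The four choices for $y_l$ have means $\bar b(\pm1\pm\eta)$. Up to a fixed term, $Z_j=\bar b(z_1+\eta z_2)$, where $z_1$ and $z_2$ range independently over the odd multiples of $2^{-15}$ in $(-1,1)$. Since $\eta\ge2^{-15}$, every point of $[-1,1]$ is within $2^{-15}\eta$ of some $z_1+\eta z_2$. Initially set $z_1=z_2=2^{-15}$ in all rounds, and $v_\chi=-\frac58$.

We arrange, successively for $j=1,\dots,T+1$, that

$$|\Theta|\le2^{-12}\,\Gamma b\,p_j.\tag{10}$$

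For $j=1$, start with $n_1=(1-2^{-14})r/2+O(1)$. Choose $c$ with $\Pr(S_1\ge c)\le a_0<\Pr(S_1\ge c-2)$. The hypergeometric ratio

$$\frac{\Pr(S_1=y+2)}{\Pr(S_1=y)}=\frac{(n_1-y)(n_2-y)}{(n_1+y+2)(n_2+y+2)}$$

gives $c\asymp\sqrt{r\log r}$, $p_1\asymp ba_0$ and $0\le a_0-a\le3p_1$.

Now move two unreserved variables from pool 2 to pool 1. By the same ratio, $\Pr(S_1>c)$ increases by

$$\Pr(S_1=c,\text{ both }+)-\Pr(S_1=c+2,\text{ both }-)=p_1\Big[\frac c{2n_1}-\frac c{2n_2}+O(b^2)\Big].$$

Subtracting this from the same formula at $c-2$ shows that $p_1$ changes by $O(b^2p_1)$. By (7), $a_1$ changes by $O(b^2)$. So each move increases $a$ by $(2^{-14}+o(1))bp_1$, and after $O(1/b)$ moves $|a-a_0|\le2^{-13}bp_1$. Since $w\cdot x^\circ=O(r)=o(\Gamma bp_1)$, this gives (10) for $j=1$.

Next suppose that (10) holds for some $j\le T$, and change the setting of round $j$. This alters $A$ only inside $B_j$, so $w\cdot x^\circ$ changes by $O(rp_j)$. Each later $Z$ changes by $O(b/r)$, so by (7) $a_{j+1}$ changes by $O(b^2)$. Therefore

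$$\Delta\Theta=(-1)^{j-1}2^{-10}\,\Gamma\bar b\,p_j\,\big[\Delta(z_1+\eta z_2)+o(1)\big].$$

The shift needed to cancel $\Theta$ is at most $\frac14$ in these units. The best setting leaves

$$|\Theta|\le(2\eta+o(1))\,\Gamma\bar b\,p_{j+1}<2^{-12}\,\Gamma b\,p_{j+1},$$

which is (10) for $j+1$.

With all rounds fixed, $\Theta$ depends on $\chi$ only through $v_\chi$. Indeed, $a$ is affine in $v_\chi$ with slope $\pm2^{-11}p_{T+1}$. On the support of $x^\circ$, each $\epsilon_i$ is affine in $v_\chi$ with slope $O(p_{T+1})$. As a function of a real variable $v_\chi$, $\Theta$ thus has derivative $\pm(1+o(1))2^{-11}\Gamma p_{T+1}$. By (10) it vanishes within $O(b)$ of $-\frac58$.

Round this zero to a multiple of $1/(2Q^2)$. Then

$$|\Theta|\le\Gamma p_{T+1}/Q^2=o(p_{T+1}/Q),$$

because $Q$ is exponential in $r$ and $\Gamma$ is polynomial. Each of the $2^{\Omega(r^2)}$ functions of Lemma 1 with this mean gives a different set $A$ with the required properties. This proves Lemma 3 and completes the proof of Theorem 2. ∎

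***Discussion:*** The unit LSE coefficient in [7] is the smallest one for which the memories are the only zero-temperature valleys. Symmetrizing the LSE term lowers the required tilt by a factor $2^{k-1}$. Short of the threshold, no fixed tilt reduces the logarithm of the number of valleys below order $P^2$.

All statements take $N\to\infty$ before $P$ grows, so they do not address the extensive limit. The valleys constructed here are strict, and $0\le I_0\le\ln2$ on $\mathcal Z$. They therefore persist at low enough temperatures, but how low depends on $P$. We have not estimated their basins of attraction. The exact constant in the exponent is also open; for $k=2$ our bounds on it are $1/8$ and $1$.
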